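# Computational Rationalization in Unobserved Games: The Optimal Slack for Transferring Strong Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction of play is *strongly rational* if it has no more regret than the players' own behavior, whichever linear utility they hold. Waugh, Ziebart and Bagnell proved that these predictions form the inverse correlated equilibrium polytope. Their theorem needs a demonstration in the game being predicted. For any other game, the corresponding inequality is an assumption.

We remove this requirement and determine the cost of doing so. Consider any $T$ games with $K$ features and at most $n$ modification functions each, where every game is predicted before play in it is seen. We keep total regret within a factor $\kappa$ of the demonstrated total, plus a slack, for all utilities at once. For $\tau=\kappa/(\kappa-1)$ and $T\ge K\tau^2$, the least possible slack is
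$$\Theta\Big(\tau\sqrt{K\min\{K,\ \log(nT/(K\tau^2))\}}\Big).$$
In the remaining range, which includes $\kappa=1$, our bounds agree up to a factor $O(\log^{3/2}K)$. We also show that one observed outcome per game makes the average slack vanish.

## 1 Introduction

One reason to explain behavior through utilities is to predict it in circumstances that have not yet occurred. A model of drivers is most useful if it still applies after a road is added.

Waugh, Ziebart and Bagnell (2011) gave a foundation for such models when several agents interact. Since the utility weights are unknown, they ask that a prediction have no more regret than the demonstration under every weight vector. Their Theorem 1 identifies these predictions with the inverse correlated equilibrium (ICE) polytope, and their Theorem 2 bounds the effect of sampling. Both theorems concern the observed game. To reach a new game, they posit a property called transfer rationality and solve a program with a slack variable, whose size they do not bound. Their extended article (2013) allows restricted sets of weights and games drawn from a distribution. Later work studies the regret gap within a Markov game (Tang et al., 2024) and estimation of the payoffs consistent with equilibrium play (Barbara et al., 2026).

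More is known about transfer for a single agent. For linear utilities and optimal demonstrations, the best cumulative loss over an arbitrary sequence of decision problems is $\Theta(\sqrt K)$ in Euclidean normalization (Sakaue, 2026; Gupta et al., 2026). These results use the fact that the difference between two actions' regrets is linear in the weights, which fails in games.

The closest results that avoid linearity concern learning from demonstrations. Joshi et al. (2025) handle finite reward classes, by a method related to that of Syed and Schapire (2007). Dewasurendra (2026) bounds the cumulative optimality gap for continuous classes by an entropy integral, and gives a version for suboptimal demonstrators. With regret in the role of the gap, that bound is $O(K)$ for demonstrated equilibria.

We prove a strong rationality guarantee for unobserved games, assuming only that the games share bounded features. For a fixed factor $\kappa>1$ and $T\ge K\tau^2$, the slack is $O(\sqrt{K\log(nT/K)})$. This improves on $O(K)$ unless the number of games or of modification functions is exponential in $K$. The factor can be taken arbitrarily close to one, and matching lower bounds show that the dependence on all four parameters is correct. They also separate games from decision problems: over an unbounded horizon, two players with two actions each already force a loss of order $K$.

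These results concern the information needed for transfer. Our predictors use time exponential in $K$.

We first recall the necessary game theory. We then state the transfer theorem, describe the predictor, treat sampled demonstrations and construct the hard games. Proofs are in the Appendix.

## 2 Game Theory Background

**Definition 1.** A **linearly parameterized game** has finitely many players, a finite action set $A_i$ for each, and **features** $\theta^i_a\in\mathbb R^K$ for each player $i$ and **outcome** $a\in\mathcal A=\prod_iA_i$. Under **utility weights** $w$, player $i$ receives $w^\top\theta^i_a$.

A **behavior** is a distribution $\sigma\in\Delta_{\mathcal A}$. A **modification function** for player $i$ is a map $f:A_i\to A_i$. Its **regret features** are
$$r_f(a)=\theta^i_{f(a_i),a_{-i}}-\theta^i_a,\qquad r_f(\sigma)=\sum_a\sigma_a\,r_f(a).$$
Each game comes with a set $\Phi$ of modification functions that contains an identity map. The **regret** of a behavior is
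$$R(\sigma,w)=\max_{f\in\Phi}\ r_f(\sigma)^\top w.$$
Maps that change at most one action give **internal regret**, and all maps give **swap regret**. Either vanishes exactly at the correlated equilibria.

We scale the features so that $\|r_f(a)\|_\infty\le1$, and we call $w\mapsto R(\sigma,w)$ a **regret function**. Such a function is nonnegative, convex, positively homogeneous and 1-Lipschitz for $\|\cdot\|_1$. It takes values in $[0,1]$ on $\mathbb B=\{w:\|w\|_1\le1\}$.

Throughout, $K\ge2$, and every game has $|\Phi|\le n$, where $5\le n\le\infty$. The letters $c$ and $C$ denote positive absolute constants that may change between lines.

## 3 Imitation Learning in Unobserved Games

### 3.1 Inverse Correlated Equilibria

A prediction $\hat\sigma$ is **strongly rational** relative to $\sigma$ if $R(\hat\sigma,w)\le R(\sigma,w)$ for all $w$. Write $P(\sigma)=\operatorname{conv}\{r_f(\sigma):f\in\Phi\}$. Theorem 1 of Waugh et al. (2011) states that strong rationality is equivalent to
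$$P(\hat\sigma)\subseteq P(\sigma).\tag{1}$$
These are the ICE constraints. Their right-hand side is unavailable until play has been observed.

### 3.2 Rationality Across Games

In round $t$, a **predictor** is shown a game $\Gamma_t$ and outputs a behavior $\hat\sigma_t$. Only then does it see the demonstrated behavior $\sigma_t$. The games may have different players and actions. The demonstrations are arbitrary and need not be close to equilibrium for any $w$.

Strong rationality cannot hold in each round separately, because the earlier games may reveal nothing about the current one. We therefore sum over rounds. For a factor $\kappa\ge1$, define the **surplus**
$$G_t(w)=\sum_{s\le t}\big[R_s(\hat\sigma_s,w)-\kappa R_s(\sigma_s,w)\big].$$

**Definition 2.** A predictor has **slack** $\nu$ at horizon $T$ if $G_t(w)\le\nu\|w\|_1$ for all $w\in\mathbb R^K$ and all sequences of $t\le T$ games and demonstrations. The infimum of the attainable slacks is $\nu^*=\nu^*(K,n,T,\kappa)$.

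Comparing support functions shows that this condition is equivalent to
$$\sum_{s\le t}P_s(\hat\sigma_s)\ \subseteq\ \kappa\sum_{s\le t}P_s(\sigma_s)+\nu\,[-1,1]^K.$$
For one game, $\kappa=1$ and $\nu=0$, this is (1). A game whose demonstration is known in advance can be predicted from its ICE polytope without raising the surplus. Thus $T$ need only count unobserved games.

### 3.3 Transfer of Behavior

Put $\tau=\kappa/(\kappa-1)$, with $\tau=\infty$ when $\kappa=1$.

**Theorem 1.**

*(a) If $\kappa>1$ and $K\tau^2\le T\le\infty$, then, with absolute implied constants,*
$$\nu^*=\Theta\left(\tau\sqrt{K\,\min\Big\{K,\ \log\frac{nT}{K\tau^2}\Big\}}\right).$$

*(b) If $1\le T<K\tau^2$, then*
$$c\sqrt{T\min\{K,\,T,\,\log n\}}\ \le\ \nu^*\ \le\ C\sqrt{T\min\{K,\,T,\,\log n\,\log^3K\}}.$$

In particular, the total slack over an infinite sequence can be bounded exactly when $\kappa>1$. It is then $\Theta(\tau K)$, regardless of the numbers of players and actions.

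The lower bounds also apply to the expected surplus of randomized predictors. Regret is convex in the behavior, so replacing a random prediction by its mean cannot increase expected regret.

For randomly drawn games, the theorem gives a guarantee for one new game.

**Corollary 1.** *Let $0<\epsilon\le1/2$, and suppose pairs $(\Gamma,\sigma)$ are drawn independently from an unknown distribution. From $T$ pairs, one can predict in a fresh game so that, for every $w$,*
$$\mathbb E\,R(\hat\sigma,w)\le\kappa\,\mathbb E\,R(\sigma,w)+\epsilon\|w\|_1.$$
*It suffices to take*
$$T=O\!\left(\frac{\min\{K,\log n\log^3K\}}{\epsilon^2}\right)\text{ for }\kappa=1,\qquad T=O\!\left(\frac{\sqrt{K\min\{K,\log(n/\epsilon)\}}}{\epsilon}\right)\text{ for }\kappa=2.$$

The proof of Theorem 1 also shows that the single-agent rate $\sqrt K$ does not extend to games.

**Corollary 2.** *Use internal or swap regret, and suppose every demonstration is a correlated equilibrium under one unknown $w^*\in\mathbb B$. The best bound on $\sum_tR_t(\hat\sigma_t,w^*)$ that holds for all horizons is $\Theta(K)$. The lower bound holds for $2\times2$ games with pure Nash demonstrations. The same statements hold if weights and regret features instead lie in the Euclidean unit ball.*

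## 4 Maximum Entropy and Optimization

Our predictor keeps a distribution over utility weights and minimizes regret averaged over that distribution. Weights with a large surplus receive more mass, as in Syed and Schapire (2007) and Joshi et al. (2025). We select the distribution by maximizing entropy at several resolutions. This draws on algorithmic chaining (Cesa-Bianchi et al., 2017) and multiscale entropic regularization (Bubeck et al., 2018). Here the entropies are those of *random* approximations to the weights, which is what lets the slack fall below $K$.

Fix a finite set $V\subset\mathbb B$. An **approximation scheme** assigns to each $v\in V$ independent random points
$$Z_0=0,\quad Z_1,\ \dots,\ Z_{J-1},\quad Z_J=v$$
of $\mathbb B$. Each $Z_j$ lies in a set of at most $e^{h_j}$ points that does not depend on $v$. We take $h_0=0$ and $h_J=\log|V|$.

For $p\in\Delta_V$, let $p_j$ be the law of $(Z_{j-1},Z_j)$ when $v\sim p$. Given coefficients $\lambda_j>0$, put
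$$\mathcal H(p)=\sum_{j=1}^J\lambda_jH(p_j),$$
where $H$ is Shannon entropy.

> **Algorithm 1.** In round $t$:
>
> 1. Choose $p\in\Delta_V$ maximizing $\mathbb E_{v\sim p}G_{t-1}(v)+2\mathcal H(p)$.
> 2. Predict a behavior $\hat\sigma_t$ minimizing $\mathbb E_{v\sim p}R_t(\sigma,v)$.
> 3. Observe $\sigma_t$ and update the surplus.

The first step is a concave maximization and the second is a linear program.

**Lemma 1.** *Suppose that for each regret function $\varphi$ there are functions $\varphi_0,\dots,\varphi_J$, with $\varphi_J=\varphi$, such that for all $v\in V$,*
$$\sum_{j=1}^J\frac{\mathbb E\big(\varphi_j(Z_j)-\varphi_{j-1}(Z_{j-1})\big)^2}{\lambda_j}\le\frac{\varphi(v)}{4\tau}+\xi.\tag{2}$$
*Then, for all $v\in V$ and all $t$, Algorithm 1 satisfies*
$$G_t(v)\le2\sum_{j=1}^J\lambda_j(h_{j-1}+h_j)+8t\xi.$$

To meet (2) with a small $\xi$, we disregard regret below the resolution of each level. Dewasurendra (2026) likewise uses a separate tolerance at each scale. Let $\gamma_j=2^{-j}$.

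**Lemma 2.** *Let $\kappa>1$ and $T<\infty$. Suppose each $v\in\mathbb B$ is assigned random points $Z_1,Z_2,\ldots\in\mathbb B$, with $Z_j$ in a fixed set of at most $e^{h_j}$ points. Suppose also that, for every $v$ and every regret function $\varphi$,*
$$\sum_{j\ge1}\gamma_j^{-1}\,\mathbb E\big(|\varphi(Z_j)-\varphi(v)|-\gamma_j\big)_+^2\le\zeta.$$
*Then Algorithm 1, with suitable parameters, has slack at most*
$$C\Big(1+\tau\sum_{j\ge1}\gamma_jh_j+\frac{T\zeta}{\tau}\Big).$$

Deterministic nets give the bound $\tau K$. Maurey's empirical method (Pisier, 1981) gives the other term in Theorem 1(a).

## 5 Sample Complexity

Suppose now that, after predicting, we see only $m$ independent outcomes drawn from $\sigma_t$. The pair $(\Gamma_t,\sigma_t)$ may depend on everything in earlier rounds. Surplus is still measured against the true behaviors $\sigma_t$.

**Theorem 2.** *Let $1\le\kappa\le2$ and $\epsilon,\delta\in(0,1/2]$, and put*
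$$h=\min\big\{K\log(1/\epsilon),\ \epsilon^{-2}\log n\log K\big\}+\log(1/\delta).$$
*If*
$$T\ge Ch\left(\frac1{m\epsilon^2}+\frac{\min\{\tau,1/\epsilon\}}{\epsilon}\right),$$
*then some predictor ensures, with probability at least $1-\delta$, that $G_T(w)\le\epsilon T\|w\|_1$ for all $w$.*

The theorem allows $m=1$, where the regret of an individual demonstration cannot be estimated. The proof uses duality to replace that regret by a linear lower bound. A similar device is used for a single unknown distribution in hypothesis selection (Bousquet et al., 2021; see also Kale et al., 2026, and Aamand et al., 2026).

If the game and behavior never change, the average prediction is strongly rational up to $\epsilon\|w\|_1$ after $O(h/\epsilon^2)$ outcomes, by convexity. This is the form of guarantee obtained by Waugh et al. (2011), here with a bound that stays finite as $|\Phi|$ grows.

## 6 A Hard Family of Games

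Consider a finite set of **candidate** weights, each carrying a label from a set $U$. Suppose there are a number $\mu>0$ and vectors $\ell_u$, with $\|\ell_u\|_\infty\le1/2$, such that every candidate $w$ satisfies
$$\ell_u^\top w=\mu\ \text{ if $w$ has label }u,\qquad \ell_u^\top w\le-3\mu\ \text{ otherwise.}\tag{3}$$

Let $S_0,S_1\subset U$ be disjoint and nonempty, and let $\alpha_0,\alpha_1\in[1/4,3/4]$ sum to one. In the game $\Gamma(\alpha_0,\alpha_1)$, the row player chooses $u\in S_0\cup S_1$ and the column player chooses $k\in\{0,1\}$. The row player's feature vector is $\alpha_k\ell_u$ if $u\in S_k$, and zero otherwise. The column player's features are zero.

We let $\Phi$ consist of both players' constant maps and an identity, so $|\Phi|=|S_0|+|S_1|+3$. All regret features have $\ell_\infty$ norm at most one. For singleton sets, the game is $2\times2$ and $R$ is internal regret.

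**Lemma 3.** *Let $\tau'$ be finite with $1\le\tau'\le\tau$. Against any predictor and after any history, there is a sequence of at most $\tau'^2$ such games, with pure demonstrations, that has both of the following effects.*

1. *For one $k\in\{0,1\}$, the surplus rises by at least $\mu\tau'/256$ at every candidate labeled in $S_k$.*
2. *The surplus does not fall at any candidate labeled outside $S_0\cup S_1$.*

*When $\tau'=1$, the demonstration is a Nash equilibrium for every candidate labeled outside $S_{1-k}$.*

We call this sequence a **duel** and call $S_k$ its **winner**. Because a duel does not lower the surplus of uninvolved candidates, duels can be arranged into tournaments.

## 7 Conclusion

Strong rationality transfers to unobserved games in aggregate, with no assumption that links the demonstrations. Theorem 1(a) gives the optimal slack up to absolute constants.

Three questions remain unresolved here. Theorem 1(b) has a gap of at most $O(\log^{3/2}K)$. We have not proved a matching lower bound for Theorem 2. Finally, we have not determined which classes of games admit these guarantees in polynomial time.

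## Appendix

### Analysis of the Predictor

For distributions $P,Q$ on a finite set, let $\chi(P,Q)=\sum_y(P_y-Q_y)^2/(P_y+Q_y)$, with $0/0=0$. We use two standard inequalities:
$$H\Big(\frac{P+Q}2\Big)-\frac{H(P)+H(Q)}2\ge\frac14\chi(P,Q),\tag{4}$$
$$|\mathbb E_QD-\mathbb E_PD|\le\frac\lambda4\chi(P,Q)+\frac{\mathbb E_PD^2+\mathbb E_QD^2}{\lambda}\qquad(\lambda>0).\tag{5}$$
Inequality (4) appears in Topsøe (2000). It follows from $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$ at $x=(P_y-Q_y)/(P_y+Q_y)$. Inequality (5) holds for every function $D$, by Cauchy–Schwarz and the arithmetic–geometric mean inequality.

**Proof of Lemma 1.** Define
$$\Psi(G)=\max_{q\in\Delta_V}\{\mathbb E_qG+2\mathcal H(q)\}.$$
Then $\Psi(G)\ge\max_VG$ and $\Psi(0)\le2\sum_j\lambda_j(h_{j-1}+h_j)$. It suffices to prove $\Psi(G_t)\le\Psi(G_{t-1})+8\xi$.

Let $p$ be the distribution chosen in round $t$. Fix $q\in\Delta_V$ and put $X=\sum_j\lambda_j\chi(p_j,q_j)$. The maps $p\mapsto p_j$ are linear. Comparing the maximizer $p$ with $(p+q)/2$ and applying (4) gives
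$$\mathbb E_qG_{t-1}+2\mathcal H(q)\le\Psi(G_{t-1})-X.\tag{6}$$

Let $\alpha=1/(4\tau)\le1/4$. For a regret function $\varphi$, the increments $\varphi_j(Z_j)-\varphi_{j-1}(Z_{j-1})$ sum to $\varphi(v)-\varphi_0(0)$. Apply (5) to the $j$th increment with $p_j,q_j,\lambda_j$, sum over $j$, and use (2). This yields
$$|\mathbb E_q\varphi-\mathbb E_p\varphi|\le\alpha(\mathbb E_p\varphi+\mathbb E_q\varphi)+Y,\qquad Y=X/4+2\xi.\tag{7}$$

Now let $\varphi=R_t(\hat\sigma_t,\cdot)$, $\psi=R_t(\sigma_t,\cdot)$ and $\rho=(1+\alpha)/(1-\alpha)$. By (7),
$$\mathbb E_q\varphi\le\rho\,\mathbb E_p\varphi+\frac Y{1-\alpha},\qquad \mathbb E_p\psi\le\rho\,\mathbb E_q\psi+\frac Y{1-\alpha}.$$
Step 2 of the algorithm ensures $\mathbb E_p\varphi\le\mathbb E_p\psi$, whatever $\sigma_t$ is. Hence
$$\mathbb E_q\varphi\le\rho^2\,\mathbb E_q\psi+\frac{2Y}{(1-\alpha)^2}\le\kappa\,\mathbb E_q\psi+X+8\xi.$$
The last step uses $\psi\ge0$, $\rho^2\le1/(1-4\alpha)=\kappa$ and $2/(1-\alpha)^2\le4$. Add this inequality to (6) and maximize over $q$. ∎

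In the applications below, $V$ is a finite $\ell_1$ net of $\mathbb B$ with radius $1/((1+\kappa)T)$. The function $G_t$ is $(1+\kappa)t$-Lipschitz, so a bound on $V$ extends to $\mathbb B$ at an additive cost of one. Homogeneity then gives a slack in the sense of Definition 2.

**Proof of Lemma 2.** Set $\lambda_j=384\tau\gamma_j$, and take $J$ so large that $\lambda_J\log|V|\le1$. Use the given points $Z_1,\dots,Z_{J-1}$, drawn independently, together with $Z_0=0$ and $Z_J=v$. For $j<J$, define $\varphi_j=(\varphi-\gamma_j)_+$.

Fix $v$, and write
$$x=\varphi(v),\qquad e_j=\varphi_j(Z_j)-x,\qquad \varepsilon_j=(|\varphi(Z_j)-x|-\gamma_j)_+.$$
Then $\varepsilon_0=0$ and $e_J=0$. If $|y-x|\le\gamma_j$, then $(y-\gamma_j)_+$ lies between $(x-2\gamma_j)_+$ and $x$. Since $y\mapsto(y-\gamma_j)_+$ is 1-Lipschitz,
$$|e_j|\le\min\{x,2\gamma_j\}+\varepsilon_j.$$

Splitting the following sum at $2\gamma_j=x$ leaves two geometric series, each at most $4x$:
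$$\sum_{j\ge0}\frac{\min\{x,2\gamma_j\}^2}{\gamma_j}\le8x.$$
Consequently,
$$\sum_{j=1}^J\frac{\mathbb E(e_j-e_{j-1})^2}{\gamma_j}\le6\sum_{j=0}^{J-1}\frac{\mathbb Ee_j^2}{\gamma_j}\le96x+12\zeta.$$
Thus (2) holds with $\xi=\zeta/(32\tau)$, and Lemma 1 gives the claim. ∎

### Upper Bounds on the Slack

Every $v\in\mathbb B$ is the mean of a distribution on the $2K$ signed coordinate vectors. Let $Z^{(s)}$ be the average of $s$ independent draws from that distribution. Its values lie in a fixed set whose log-cardinality is at most $L(s)=\log\binom{s+2K}{s}$.

We have $L(s)\le s\log(3eK/s)$ for $s\le K$, and $L(s)\le2K\log(3es/(2K))$ for $s\ge K$. Therefore
$$L(s)\le CK\min\{(s/K)^{3/4},(s/K)^{1/4}\}.\tag{8}$$

For $\varphi=R(\sigma,\cdot)$, we have $|\varphi(Z^{(s)})-\varphi(v)|\le\max_f|r_f(\sigma)^\top(Z^{(s)}-v)|$. By Hoeffding's inequality, this exceeds $y$ with probability at most $2ne^{-sy^2/2}$. Thus, for $\gamma\ge0$,
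$$\mathbb E\big(|\varphi(Z^{(s)})-\varphi(v)|-\gamma\big)_+^2\le\int_0^\infty4ny\,e^{-s(\gamma+y)^2/2}\,dy\le\frac{4n}s\,e^{-s\gamma^2/2}.\tag{9}$$
Also,
$$\mathbb E\|Z^{(s)}-v\|_1^2\le K\,\mathbb E\|Z^{(s)}-v\|_2^2\le K/s.\tag{10}$$

**Proof of Theorem 1(a), upper bound.** We prove the two terms of the minimum separately.

*The bound $C\tau K$.* Let $Z_j$ be a nearest point to $v$ in a $\gamma_j$-net of $\mathbb B$ with at most $(3/\gamma_j)^K$ points. Then $\zeta=0$ and $\sum_j\gamma_jh_j\le CK$. Lemma 2 gives slack $C\tau K$ for every finite $T$ and every $n$. This argument works for any norm on the weights, with regret features bounded in the dual norm.

To pass to $T=\infty$, view a predictor as a point in a product of simplices, one for each history and current game. This product is compact. The predictors with slack $C\tau K$ at horizon $T$ form a nonempty closed set, and these sets decrease with $T$. Their intersection is nonempty.

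*The bound $C\tau\sqrt{K\Lambda}$.* Let $n,T<\infty$ and $\Lambda=\log(nT/(K\tau^2))$, so $\Lambda>1$. Define
$$u_j=\gamma_j\sqrt{K/\Lambda},\qquad b_j=\Lambda+2|\log u_j|,\qquad s_j=\lceil2b_j/\gamma_j^2\rceil,$$
and take $Z_j=Z^{(s_j)}$. The numbers $u_j$ form a geometric sequence with ratio $1/2$. By (9), the hypothesis of Lemma 2 holds with
$$\zeta=\sum_j2n\gamma_je^{-b_j}=\frac{2\tau^2\sqrt{K\Lambda}}T\sum_j\min\{u_j^3,u_j^{-1}\}\le\frac{C\tau^2\sqrt{K\Lambda}}T.$$
Next, $s_j/K\le3(1+2|\log u_j|)/u_j^2$. By (8),
$$\sum_j\gamma_jL(s_j)\le C\sqrt{K\Lambda}\sum_j(1+2|\log u_j|)\min\{u_j^{-1/2},u_j^{1/2}\}\le C\sqrt{K\Lambda}.$$
Lemma 2 gives slack $C\tau\sqrt{K\Lambda}$. ∎

**Proof of Theorem 1(b), upper bound.** This part is a chaining estimate of the usual square-root type (compare Rakhlin et al., 2015). Surplus is nonincreasing in $\kappa$, so assume $\kappa=1$. The bound $\nu^*\le T$ is immediate.

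For $1\le j<J$, use $Z_j=Z^{(2^j)}$. Let every $\varphi_j$ equal $\varphi$, and put
$$d_j^2=\min\{1,\ 2^{-j}K,\ 2^{-j}\log n\}.$$
Use $0\le\varphi\le1$, inequality (10), and inequality (9) with $\gamma=\sqrt{2\log n/s}$. They give $\mathbb E(\varphi(Z_j)-\varphi(v))^2\le Cd_j^2$. Since $d_{j-1}^2\le2d_j^2$, the $j$th increment in (2) also has second moment at most $Cd_j^2$.

Choose $\lambda_j=d_j\sqrt{T/L(2^j)}$, and take $J$ so large that $\lambda_J\log|V|\le1$. Lemma 1, with $\xi=C\sum_jd_j^2/\lambda_j$, gives
$$\nu^*\le C+C\sqrt T\sum_{j\ge1}d_j\sqrt{L(2^j)}.$$

By (8), the $j$th summand is at most $C\sqrt K\min\{(2^j/K)^{3/8},(K/2^j)^{3/8}\}$. The sum is therefore at most $C\sqrt K$.

Alternatively, use $d_j^2\le2^{-j}\log n$. Each summand with $2^j\le K$ is at most $\sqrt{\log n\,\log(3eK)}$, and there are at most $\log_2K$ of them. Each later summand is at most $C\sqrt{\log n}\,(K/2^j)^{3/8}$. The sum is therefore also at most $C\sqrt{\log n\,\log^3K}$. ∎

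**Proof of Corollary 1.** Choose $t$ uniformly from $\{1,\dots,T\}$. Run Algorithm 1 on the first $t-1$ pairs, breaking ties measurably, and present the fresh game as round $t$. The fresh pair has the same law as the $t$th pair, and both are independent of the earlier ones. Hence
$$\mathbb E\big[R(\hat\sigma,w)-\kappa R(\sigma,w)\big]=\frac{\mathbb E\,G_T(w)}T\le\frac\nu T\|w\|_1.$$

For $\kappa=1$, apply the upper bound in (b). For $\kappa=2$, apply the upper bound in (a) at horizon $\max\{T,4K\}$, with
$$T=\Big\lceil C'\sqrt{K\min\{K,\log(n/\epsilon)\}}\,/\epsilon\Big\rceil.$$
Then $T/K\le2C'/\epsilon$, so $\Lambda\le\log(2C'n/\epsilon)$. A sufficiently large absolute constant $C'$ gives $\nu\le\epsilon T$. ∎

### Lower Bounds on the Slack

**Proof of Lemma 3.** We first compute the relevant regrets.

*Regret of a prediction.* Let $x_k$ be the probability under $\hat\sigma$ that the row action lies in $S_{1-k}$. Thus $x_0+x_1=1$. Take a candidate $w$ with label $u\in S_k$, and consider the modification that always plays $u$. Its gain at an outcome is as follows.

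| Row action $u'$ | Column $k$ | Column $1-k$ |
|---|---|---|
| $u'\in S_k$ | $\alpha_k(\mu-\ell_{u'}^\top w)\ge0$ | $0$ |
| $u'\in S_{1-k}$ | $\alpha_k\mu$ | $-\alpha_{1-k}\ell_{u'}^\top w\ge3\alpha_{1-k}\mu\ge\alpha_k\mu$ |

Therefore
$$R(\hat\sigma,w)\ge\mu\alpha_kx_k.\tag{11}$$

*Regret of a demonstration.* Let $o_k$ be an outcome with column $k$ and row in $S_{1-k}$. By (3), every candidate $w$ satisfies
$$R(o_k,w)=\begin{cases}\mu\alpha_k&\text{if $w$ is labeled in }S_k,\\0&\text{otherwise.}\end{cases}\tag{12}$$

In every round, choose $k$ with $x_k\le1/2$ and demonstrate $o_k$. Equation (12) and the nonnegativity of regret give the second assertion of the lemma.

*The case $\tau'\le64$.* Play one round with $\alpha_0=\alpha_1=1/2$. Candidates labeled in $S_{1-k}$ gain at least $\mu/4\ge\mu\tau'/256$. The loser is $S_k$, so (12) also proves the assertion about Nash equilibria.

*The case $\tau'>64$.* We use a quadratic potential, in the manner of balancing games (Spencer, 1977). Here $\kappa-1\le2/\tau'$. Start from $g_0=g_1=0$. In each round, add $\alpha_k(x_k-\kappa)$ to $g_k$ and add $\alpha_{1-k}x_{1-k}$ to $g_{1-k}$. By (11) and (12), each candidate labeled in $S_i$ has gained at least $\mu g_i$.

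Put $\lambda=\tau'/32>2$, and define
$$z=g_0-g_1,\qquad \Pi=\frac{g_0+g_1}2+\frac{z^2}{8\lambda}.$$
While $|z|\le\lambda$, and for at most $\lfloor\tau'^2\rfloor$ rounds, present the game with
$$\alpha_0=\frac12-\frac z{4\lambda},\qquad\alpha_1=\frac12+\frac z{4\lambda}.$$

The gradient of $\Pi$ is $(\alpha_1,\alpha_0)$. The linear part of its change in one round is therefore $\alpha_0\alpha_1(1-\kappa)\ge-1/(2\tau')$. The absolute change in $z$ is $x_{1-k}+\alpha_k(\kappa-1)$, which lies in $[1/2,2]$. So the quadratic part is at least $1/(32\lambda)=1/\tau'$. Thus $\Pi$ rises by at least $1/(2\tau')$ per round.

When the duel stops, $|z|\le\lambda+2\le2\lambda$, and hence
$$\max\{g_0,g_1\}=\Pi+\frac{|z|}2-\frac{z^2}{8\lambda}\ge\Pi+\frac{|z|}4.$$
Both terms are nonnegative. Either $|z|/4>\tau'/128$, or all rounds were used and $\Pi\ge\tau'/4$. ∎

**Proof of Theorem 1, lower bounds.** We use Kashin's theorem (1977): there is an absolute constant $c_0>0$ such that, for $d=\lfloor K/2\rfloor$, some linear map $E:\mathbb R^d\to\mathbb R^K$ satisfies
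$$c_0\|x\|_2\le\|Ex\|_1\le\|x\|_2\quad\text{for all }x.$$
By Hahn–Banach, each $y\in\mathbb R^d$ then has a counterpart $\tilde y\in\mathbb R^K$ with $\tilde y^\top Ex=y^\top x$ for all $x$ and $\|\tilde y\|_\infty\le\|y\|_2/c_0$.

*Candidates.* Assume $K\ge14$. Take an integer $1\le b\le(d-1)/6$ and let $Q=\lfloor(d-1)/(6b)\rfloor$. Then $cK\le Qb\le K$.

There is a set $U$ of $2^b$ unit vectors in $\mathbb R^{6b}$ with pairwise inner products at most $1/2$. To find it, choose normalized sign vectors greedily. By Hoeffding's inequality, each choice excludes at most a fraction $e^{-6b/8}\le2^{-b}$ of all sign vectors.

For each $(u^1,\dots,u^Q)\in U^Q$, form the unit vector
$$x=2^{-1/2}\big(1,\ u^1/\sqrt Q,\ \dots,\ u^Q/\sqrt Q\big),$$
padded with zeros to lie in $\mathbb R^d$. The candidates are the points $w=Ex\in\mathbb B$.

Let $y_{i,u}$ have first coordinate $-7/(8\sqrt Q)$, have $u$ in block $i$, and be zero elsewhere. Then
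$$\|y_{i,u}\|_2\le\sqrt2,\qquad y_{i,u}^\top x=\frac{u^\top u^i-7/8}{\sqrt{2Q}}.$$
When working in block $i$, label each candidate by $u^i$ and set $\ell_u=(c_0/3)\,\tilde y_{i,u}$. Then $\|\ell_u\|_\infty\le1/2$, and (3) holds with $\mu=c_0/(24\sqrt{2Q})$.

*Tournaments.* Process the blocks in order. In each, select a champion label by one of two procedures.

- **Halving.** Split the remaining labels into equal halves, hold a duel between them and keep the winner. This takes $b$ duels, with $|\Phi|\le2^b+3$. All blocks together use at most $K\tau'^2$ rounds.
- **Knockout.** Pair the remaining labels, hold a duel within each pair and keep the winners. This takes $2^b-1$ duels, all in $2\times2$ games with $|\Phi|=5$. All blocks together use at most $2^bK\tau'^2$ rounds. The schedule is familiar from lower bounds for online assignment (Azar et al., 1995).

In either procedure, the champion is on the winning side of $b$ duels and takes no part in the others. The candidate whose label in every block is that block's champion therefore has surplus at least
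$$Qb\mu\tau'/256\ \ge\ c\,\tau'\sqrt{Kb}.\tag{13}$$

*Part (a).* Take $\tau'=\tau$, and put
$$b_1=\lfloor\log_2(n-3)\rfloor,\qquad b_2=\Big\lfloor\log_2\frac T{K\tau^2}\Big\rfloor,\qquad b=\min\Big\{\Big\lfloor\frac{d-1}6\Big\rfloor,\ \max\{b_1,b_2\}\Big\}.$$
Use halving if $b\le b_1$, and knockout otherwise. The chosen procedure respects both $n$ and $T$. Since $b_1\ge1$, we have $b\ge c\min\{K,\log(nT/(K\tau^2))\}$. Now (13) gives the bound.

*Part (b).* Put $K'=\min\{K,T\}$ and $\tau'=\sqrt{T/K'}$, so $1\le\tau'\le\tau$. If $K'\ge14$, use halving in $K'$ coordinates with the largest admissible $b\le b_1$. This takes at most $K'\tau'^2=T$ rounds. By (13), the surplus is at least $c\sqrt{T\min\{K',\log n\}}$.

*Small dimensions.* If $K\le13$ in (a), or $K'\le13$ in (b), a surplus of $c\tau'$ suffices. One duel provides it. Use the first two coordinate vectors $e_1,e_2$ as candidates, with $\ell_1=(e_1-3e_2)/6$, $\ell_2=(e_2-3e_1)/6$ and $\mu=1/6$. ∎

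**Proof of Corollary 2.** The upper bound is the bound $C\tau K$ at $\kappa=2$, which was proved for every norm.

For the lower bound, bounded $K$ is handled by one duel as above. Otherwise, run knockout with $\tau'=1$ and $b=\lfloor(d-1)/6\rfloor$, and let $w^*$ be the champion candidate. It is never on a losing side, so every demonstration is a pure Nash equilibrium under $w^*$. By (13), the predictions have total internal regret at least $cK$. Their swap regret is no smaller.

In Euclidean normalization, omit Kashin's map and take $d=K$, $w=x$ and $\ell_u=y_{i,u}/3$. ∎

### Sample Complexity

**Proof of Theorem 2.** Let $s=\lceil16\min\{K,2\log n\}/\epsilon^2\rceil$, and let $V$ be the set of averages of $s$ signed coordinate vectors. The bounds $\log|V|\le s\log(2K)$ and $\log|V|\le2K\log(e(1+s/(2K)))$ give $\log(|V|/\delta)\le Ch$.

For $w\in\mathbb B$, its random approximation $Z^{(s)}$, and any regret function $\varphi$,
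$$\varphi(w)\le\mathbb E\,\varphi(Z^{(s)})\le\varphi(w)+\epsilon/4.\tag{14}$$
The first inequality is Jensen's. For the second, the expected increase is at most $\sqrt{K/s}$ by (10). It is also at most $\sqrt{2\log n/s}$, the standard bound on the expected maximum of $n$ centered sub-Gaussian variables with variance proxy $1/s$.

*The predictor.* Set
$$\beta=\tfrac1{32}\min\big\{m\epsilon,\ \max\{\epsilon,1/\tau\}\big\},$$
and start with weights $\omega_1(v)=1$ on $V$. In round $t$, let $(\hat\sigma_t,\eta)$ be a saddle point of the bilinear problem
$$\min_\sigma\ \max_{\eta\in(\Delta_\Phi)^V}\ \sum_v\omega_t(v)\sum_f\eta^v_f\,r_f(\sigma)^\top v.$$
Write $\beta_v(\sigma)=\sum_f\eta^v_f\,r_f(\sigma)^\top v$. This function is linear in $\sigma$, lies in $[-1,1]$, and is at most $R_t(\sigma,v)$. The saddle-point property gives
$$\sum_v\omega_t(v)R_t(\hat\sigma_t,v)\le\sum_v\omega_t(v)\beta_v(\sigma)\quad\text{for every }\sigma.\tag{15}$$

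Let $\tilde\sigma_t$ be the empirical distribution of the $m$ outcomes. Apply the Prod update of Cesa-Bianchi et al. (2007):
$$X_t(v)=R_t(\hat\sigma_t,v)-\beta_v(\tilde\sigma_t)\in[-1,2],\qquad\omega_{t+1}(v)=\omega_t(v)\big(1+\beta X_t(v)\big).$$
By (15), the total weight never rises. Hence $0<\omega_{T+1}(v)\le|V|$.

*Concentration.* Fix $v$ and put $D_t=R_t(\hat\sigma_t,v)-R_t(\sigma_t,v)$. Condition on everything that precedes the samples of round $t$. Then $X_t(v)$ has mean $x\in[D_t,2]$ and variance at most $1/m$.

We have $1/(1+y)\le1-y+2y^2$ for $y\ge-1/2$, and $x-2\beta x^2$ is increasing for $x\le2$. Thus, conditionally,
$$\mathbb E\,\frac1{1+\beta X_t(v)}\le\exp\big(-\beta D_t+2\beta^2D_t^2+2\beta^2/m\big).$$
It follows that
$$\mathbb E\left[\frac1{\omega_{T+1}(v)}\exp\sum_{t\le T}\big(\beta D_t-2\beta^2D_t^2-2\beta^2/m\big)\right]\le1.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ every $v\in V$ satisfies
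$$\sum_tD_t\le2\beta\sum_tD_t^2+\frac{2\beta T}m+\frac{2\log(|V|/\delta)}\beta\le2\beta\sum_tD_t^2+\frac{\epsilon T}8.$$
The last step uses $\beta\le m\epsilon/32$ and the hypothesis on $T$.

*The surplus.* If $1/\tau\le\epsilon$, use $D_t^2\le1$ and $\beta\le\epsilon/32$. Otherwise $\beta\le1/(32\tau)$, and we use
$$D_t^2\le R_t(\hat\sigma_t,v)+R_t(\sigma_t,v),\qquad\frac{1+2\beta}{1-2\beta}\le\frac1{1-4\beta}\le\kappa.$$
In both cases, $G_T(v)\le\epsilon T/4$ for all $v\in V$.

On this event, fix any $w\in\mathbb B$ and average over its approximation $Z^{(s)}$. By (14),
$$G_T(w)\le\mathbb E\,G_T(Z^{(s)})+\kappa\epsilon T/4\le\epsilon T.$$
Homogeneity extends the bound to all $w$. ∎
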